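# Portfolio Optimization with Nonparametric Value at Risk: The Computational Price of the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the bandwidth $h$ of a nonparametric value at risk (VaR) estimator governs the cost of finding a portfolio within $\epsilon$ of the global minimum. We consider randomized algorithms for long-only portfolios with linear constraints, returns scaled to $[-1,1]$, a confidence level $\alpha\ge0.9$, the Gaussian kernel, and $\epsilon$ below a fixed constant. For fixed parameters, the problem is solvable in polynomial time. When $h\le1-\alpha$, the best exponent of the polynomial has order $\epsilon^{-2}\ln(1+(1-\alpha)/h)$ for kernel VaR and order $\epsilon^{-2}\ln(1/h)$ for quadratic VaR. The upper bounds are unconditional, and the lower bounds assume the randomized gap exponential time hypothesis. Thus, if the bandwidth is a fixed fraction of the tail probability, raising the confidence level leaves the exponent of kernel VaR bounded and drives that of quadratic VaR to infinity. We also obtain matching bounds for kernel VaR with larger bandwidths and for historical VaR.

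**Keywords:** portfolio selection • nonparametric VaR • bandwidth • approximation scheme • exponential time hypothesis

## 1. Introduction

Value at risk (VaR), a quantile of the loss distribution, is easy to report and hard to optimize. Minimizing its sample version, historical VaR, is NP-hard (Benati and Rizzi 2007). By contrast, conditional VaR and the other coherent averages of quantiles can be minimized by linear programming (Rockafellar and Uryasev 2000, Acerbi 2002).

Nonparametric estimators replace the sample quantile with a weighted sum of neighboring order statistics. Kernel VaR (Parzen 1979) uses nonnegative weights. Quadratic VaR (Cheng and Peng 2002) reduces bias by allowing negative ones. Cui et al. (2018) introduced both into portfolio selection. They noted that the models are NP-hard in general, proposed block coordinate descent methods for finding local solutions, and studied the statistical effect of the bandwidth $h$. Since the two models differ only in their weights, they tested solution times on kernel VaR alone.

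Their study leads to two questions. How much computation does a wider bandwidth save? And are the two estimators equally hard to optimize?

Earlier work gives partial information. Objectives with arbitrary rank weights can be minimized in polynomial time in fixed dimension (Černý et al. 2022) and are hard over general polytopes (Baak et al. 2023). For an additive error $\epsilon$, one can enumerate sparse mixtures of the $n$ assets (Althöfer 1994, Cheng et al. 2015, Barman 2018). With $N$ scenarios, these arguments give a power of $n$ with exponent $O(\epsilon^{-2}\ln N)$, or $O(\epsilon^{-2}\ln(1/h))$ if Barman's $\ell_p$ version is used. They do not distinguish the two estimators.

The closest work is that of Diakonikolas et al. (2020) on learning an $\ell_1$-bounded halfspace with margin of order $\epsilon$. They approximate the least number of errors within a factor $1+\delta$, with exponent $O(\epsilon^{-2}\ln(1/\delta))$, by feeding guessed examples to an online learner. They also rule out an exponent $o(\epsilon^{-2})$ under the gap exponential time hypothesis (Gap-ETH). Their objective involves a single threshold, and their lower bound does not include the logarithmic factor.

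In this paper, we answer both questions for long-only portfolios with bounded returns. We make two contributions. First, we give a randomized method for arbitrary rank weights and linear constraints. It uses the guessing idea of Diakonikolas et al. together with an inequality that identifies which ranks are worth guessing. For kernel VaR at confidence level $\alpha$, it replaces $\ln(1/h)$ by $\ln(2+(1-\alpha)/h)$. Second, under Gap-ETH, we prove lower bounds containing the product of $\epsilon^{-2}$ and the logarithmic factor. For the Gaussian kernel, $\alpha\ge0.9$, $h\le1-\alpha$, and small $\epsilon$, the bounds match for both estimators. In particular, the improvement available for kernel VaR is impossible for quadratic VaR with side constraints. To our knowledge, neither the product lower bounds nor this separation was known.

Section 2 formulates the problem and proves the rank inequality. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 combines them for the two estimators, and Section 6 concludes.

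## 2. Problem Formulation and Preliminary Properties

### 2.1. Nonparametric VaR

Let $L\in[-1,1]^{N\times n}$ contain the losses of $n$ assets in $N$ scenarios. Errors are thus measured in units of a bound on the absolute returns. Write $y_{[1]}\le\dots\le y_{[N]}$ for the sorted entries of $y\in\mathbb R^N$. The empirical loss quantile function of a portfolio $x$ is $Q_x(u)=(Lx)_{[\lceil uN\rceil]}$.

A bounded *weight function* $w$ on $[0,1]$ defines the risk
$$
\varrho(x)=\int_0^1w(u)Q_x(u)\,du=\phi(Lx),\qquad
\phi(y)=\sum_{i=1}^Nc_iy_{[i]},\qquad c_i=\int_{(i-1)/N}^{i/N}w .
\tag{1}
$$

Throughout, $0.9\le\alpha<1$ and $\eta=1-\alpha$. A *kernel* $K$ is a bounded, even probability density that is nonincreasing on $[0,\infty)$. The Gaussian kernel is denoted by $\varphi$. With $t=(u-\alpha)/h$, *kernel VaR* and *quadratic VaR* have the weight functions
$$
w^k(u)=h^{-1}K(t),\qquad w^q(u)=h^{-1}P(t)K(t).
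$$
Here $P(t)=(d_0+d_1t+d_2t^2)/v$, where, in terms of $\mu_j=\int_{-\alpha/h}^{\eta/h}t^jK(t)\,dt$,
$$
d_0=\mu_2\mu_4-\mu_3^2,\quad d_1=\mu_2\mu_3-\mu_1\mu_4,\quad d_2=\mu_1\mu_3-\mu_2^2,\quad v=\det(\mu_{i+j})_{i,j=0}^2 .
\tag{2}
$$
These are the estimators of Cui et al. (2018), written in the variable $t$. *Historical VaR* is $Q_x(\alpha)$. It has $c_{\lceil\alpha N\rceil}=1$ and all other weights zero.

### 2.2. The Portfolio Selection Model and Its Exponent

Let $\Delta_n=\{x\ge0:\sum_jx_j=1\}$. We study
$$
\text{(P)}\qquad\min\{\varrho(x):x\in\Omega\},
$$
where $\Omega\subseteq\Delta_n$ is a nonempty polytope given by rational linear constraints, possibly with auxiliary variables. These may include a return target and position limits. An algorithm *$\epsilon$-solves* (P) if, with probability at least $2/3$, it returns a feasible portfolio whose risk is within $\epsilon$ of the minimum. We take $\epsilon$ rational.

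Let $\mathcal S$ be the bit length of $(L,\Omega)$. The *exponent* $E(w,\epsilon)$ is the infimum of all $e\ge1$ such that some randomized algorithm $\epsilon$-solves (P) in time $O(\mathcal S^e)$. The algorithm and the implied constant may depend on $w$ and $\epsilon$. The weights $c_i$ are assumed available to any requested precision.

### 2.3. A Substitute for the Subgradient Inequality

For a nonzero weight vector $c$, put $c_i^\pm=\max(\pm c_i,0)$ and define
$$
\bar c_i^+=\max_{j\le i}c_j^+,\qquad \bar c_i^-=\max_{j\ge i}c_j^-,\qquad
A=\sum_i|c_i|,\qquad B=\frac1A\sum_i(\bar c_i^++\bar c_i^-)\ge1.
$$
A positive weight extends its envelope only to the higher ranks. A negative weight extends its envelope to all lower ranks. This asymmetry will separate the two estimators.

**Lemma 1.** *Let $y,z\in\mathbb R^N$ with $y_1\le\dots\le y_N$. There are vectors $0\le\nu^\pm\le\bar c^\pm$ with $\sum_i(\nu_i^++\nu_i^-)=A$ such that*
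$$
\phi(y)-\phi(z)\le\sum_i(\nu_i^+-\nu_i^-)(y_i-z_i).
$$

**Proof.** Suppose first that $c\ge0$. We claim that
$$
\phi(y)-\phi(y-f)\le\sum_i\bar c_i^+f_i\qquad\text{for every }f\ge0.
\tag{3}
$$
Lower the coordinates one at a time, in the order $1,\dots,N$. When coordinate $i$ is lowered, the coordinates $i+1,\dots,N$ are unchanged and remain the largest. Hence only the first $i$ order statistics change. None of them increases, and their sum falls by $f_i$. So $\phi$ falls by at most $\bar c_i^+f_i$, which proves (3).

Distribute the mass $A$ greedily, subject to $\nu_i^+\le\bar c_i^+$, starting with the largest values of $y_i-z_i$. There is then a number $s$ such that $\nu_i^+=\bar c_i^+$ when $y_i-z_i>s$, and $\nu_i^+=0$ when $y_i-z_i<s$. Put $f_i=\max(y_i-z_i-s,0)$. Since $z\ge y-f-s\mathbf 1$, monotonicity of $\phi$ and (3) give
$$
\phi(y)-\phi(z)\le As+\sum_i\bar c_i^+f_i=\sum_i\nu_i^+(y_i-z_i).
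$$

For general $c$, apply this result to $c^+$. Apply it also to $-y$ and $-z$, with the weights $c^-$ in reverse order, using $-\sum_ic_i^-y_{[i]}=\sum_ic^-_{N+1-i}(-y)_{[i]}$. Adding the two inequalities completes the proof. □

The vectors $\nu^\pm$ depend on $z$, which will be the unknown optimal loss vector. Their upper bounds do not, so an algorithm can sample from the upper bounds.

## 3. A Randomized Restart Method

Let $\bar u\le1$ be a known bound on the coordinates of every $x\in\Omega$. One can always take $\bar u=1$. If $\epsilon\ge2A$, every feasible portfolio is $\epsilon$-optimal, so assume $\epsilon<2A$ and put $\delta=\epsilon/(4A)<1/2$.

The method maintains a vector $p\in\Delta_n$. To *update $p$ along* $a\in[-1,1]^n$ means to apply the usual multiplicative weights step (see Arora et al. 2012):
$$
p_j\leftarrow\frac{p_j(1-\delta a_j)}{1-\delta a^Tp}.
$$

**Algorithm 1** (One run)

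*Step 0.* Set $H=\ln(n\bar u)$, $T=\lfloor2H/\delta^2\rfloor$, $p=(1/n,\dots,1/n)$, and $t=0$.

*Step 1.* By linear programming, find $x\in\Omega$ minimizing $\|p-x\|_1$. If this distance exceeds $2\delta$, take from the dual program a vector $a\in[-1,1]^n$ with $a^T(p-x')>2\delta$ for all $x'\in\Omega$, update $p$ along $a$, and repeat Step 1.

*Step 2.* Record $x^t=x$. If $t=T$, stop.

*Step 3.* Rank the scenarios in increasing order of $Lp$, breaking ties by index. Draw a signed rank $(i,\pm)$ with probability $\bar c_i^\pm/(AB)$. Update $p$ along the row of $L$ that has rank $i$, multiplied by the drawn sign. Increase $t$ by one and return to Step 1.

**Theorem 1.** *For any rational weights $c$, the best portfolio recorded in $\lceil3B^T\rceil$ independent runs of Algorithm 1 $\epsilon$-solves (P). The total time is*
$$
(n\bar u)^{32A^2\epsilon^{-2}\ln B}
$$
*times a polynomial of absolute degree in $A/\epsilon$ and the length of the data.*

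**Proof.** Fix an optimal $x^*$ and let $D(p)=\sum_jx_j^*\ln(x_j^*/p_j)\ge0$. Initially $D\le H$. The inequalities $\ln(1-s)\le-s$ and $-\ln(1-s)\le s+s^2$ hold for $|s|\le1/2$. They show that an update along $a$ changes $D$ by at most
$$
-\delta\,a^T(p-x^*)+\delta^2.
\tag{4}
$$

Each update in Step 1 therefore lowers $D$ by at least $\delta^2$, and each update in Step 3 raises it by at most $2$. A run thus has at most $(H+2T)/\delta^2$ updates in Step 1. In the dual program, $p$ occurs only in the objective, so $a$ can be chosen with polynomial bit length independent of $p$. It follows that a run takes polynomial time.

For the analysis, consider a *guided run*. In Step 3, it draws $(i,\pm)$ with probability $\nu_i^\pm/A$, where $\nu^\pm$ comes from Lemma 1 with $y=Lp$ and $z=Lx^*$, both indexed by the ranks of $Lp$.

Suppose that $x^t$ is not $\epsilon$-optimal. Since $|\varrho(p)-\varrho(x^t)|\le A\|p-x^t\|_1\le\epsilon/2$, we have $\varrho(p)-\varrho(x^*)>2\delta A$. By Lemma 1, the guided draw satisfies $\mathbb E[a^T(p-x^*)]>2\delta$. By (4), $D$ falls by at least $\delta^2$ in conditional expectation.

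Continue the guided run beyond round $T$, and let $t^*$ be the first index at which $x^t$ is $\epsilon$-optimal. Summing the expected decreases gives
$$
\delta^2\,\mathbb E\min(t^*,T+1)\le H.
$$
Hence $t^*\le T$ with probability at least $1/2$.

This event is determined by the first $T$ draws. At any state, the actual probability of a draw is at least $1/B$ times its guided probability, because $\nu^\pm\le\bar c^\pm$. An actual run therefore succeeds with probability at least $B^{-T}/2$. All runs fail with probability at most $e^{-3/2}<1/3$. Finally, $B^T\le\exp(32A^2\epsilon^{-2}H\ln B)$. □

When $B=1$, as for coherent weights, three runs suffice. If no position may exceed a fixed multiple of $1/n$, the number of runs is bounded independently of $n$.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $w=w^0+w^1$, where $w^0$ is bounded and nondecreasing and $\|w^1\|_1>0$.*

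*(i) In general,*
$$
E(w,\epsilon)\le C+C\epsilon^{-2}\|w^1\|_1^2\ln\big(2\|w^1\|_\infty/\|w^1\|_1\big).
$$

*(ii) If $w^1\ge0$, $w^1$ is nondecreasing on $[0,\alpha]$, and $\|w^1\|_1\le A_0$, then*
$$
E(w,\epsilon)\le C+C\epsilon^{-2}A_0^2\ln\big(2+\eta\|w^1\|_\infty/A_0\big).
$$

**Proof.** Truncate the discrete weights of both parts toward zero, to multiples of $\epsilon/(8N)$. This changes the risk by at most $\epsilon/4$ and preserves monotonicity of the weights. Call the resulting risks $\varrho^0$ and $\varrho^1$.

The function $\varrho^0$ is a linear function plus a nonnegative combination of sums of largest losses. Its sublevel sets therefore have linear descriptions of polynomial size. For each $s$ in a grid of mesh $\epsilon/4$ covering its range, apply Theorem 1 with accuracy $\epsilon/4$ to $\varrho^1$ on $\Omega\cap\{\varrho^0\le s\}$, if this set is nonempty. Return the best result. The first grid point at or above $\varrho^0(x^*)$ yields a portfolio that is $\epsilon$-optimal for the original weights.

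It remains to bound $A^2\ln B$ for $\varrho^1$. If $A\le A_0$ and $AB\le F$, with $F\ge2A_0$, then
$$
A^2\ln B\le A_0^2\ln(F/A_0),
$$
because $a^2\ln(F/a)$ increases on $(0,F/2]$. For (i), take $A_0=\|w^1\|_1$ and $F=2\|w^1\|_\infty$.

For (ii), let $i_0=\lceil\alpha N\rceil$. For $i<i_0$ we have $\bar c_i^+=c_i$, and these terms sum to at most $A_0$. The term $i_0$ is at most $A_0$. At most $\eta N$ terms remain, each at most $\|w^1\|_\infty/N$. So we may take $F=2A_0+\eta\|w^1\|_\infty$. □

## 4. Lower Bounds on the Running Time

### 4.1. Hypotheses and Test Instances

We use the following standard hypotheses, both for randomized algorithms with error probability at most $1/3$.

**ETH** (Impagliazzo et al. 2001). For some $\sigma>0$, satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $O(e^{\sigma k})$.

**Gap-ETH** (Dinur 2016, Manurangsi and Raghavendra 2017), in its bounded-occurrence form. There are $\sigma,\gamma>0$ and an integer $d$ with the following property. Among 3-CNF formulas with $k$ clauses in which each variable occurs in at most $d$ clauses, no $O(e^{\sigma k})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $2\gamma k$ clauses.

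We convert a formula to a graph as in Feige et al. (1996). Grouping to gain a logarithmic factor in the exponent is also a known device (see Traxler 2008).

Given an integer $1\le r\le k$, divide the clauses into $m=\lceil k/r\rceil$ groups of size $r$, padding with clauses on new variables. A *vertex* is a group together with a choice of one of the three literals in each of its clauses. There are $q=3^r$ vertices per group and $M=mq$ in all. Join distinct vertices of the same group, and join vertices that choose complementary literals. A vertex that contradicts itself receives a loop. Let $\mathcal E$ be the edge set.

The formula is satisfiable exactly when the graph has an independent set of size $m$. An independent set of size greater than $(1-\gamma)m$ gives an assignment violating fewer than $\gamma mr\le2\gamma k$ clauses.

The next lemma represents a small multiple of an unknown independent set as a portfolio of relatively few assets. It is a one-point version of known inclusion theorems for random sign polytopes (Giannopoulos and Hartzoulaki 2002, Litvak et al. 2005).

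**Lemma 2.** *Let $0<\tau\le1/4$ and $1/\tau\le m\le M$. Let $Z$ have as columns the $2M$ signed unit vectors of $\mathbb R^M$ and $\lceil200M^2(m+1)e^{16\tau^2m}\rceil$ independent uniform sign vectors. For any fixed set $S$ of $m$ coordinates, with probability at least $4/5$ there is an $x\in\Delta_n$ with $Zx=\tau\mathbf 1_S$, where $n$ is the number of columns.*

**Proof.** Choose an integer $j\in[2\tau m,4\tau m]$ with the parity of $m$, and put $\beta=j/m$. Call a random column *good* if its entries in $S$ sum to $j$. The relative entropy of a Bernoulli$((1+\beta)/2)$ law with respect to a fair coin is at most $\beta^2$. By the method of types (Cover and Thomas 2006, Theorem 11.1.4), a column is good with probability at least $e^{-\beta^2m}/(m+1)$.

The expected number of good columns is thus at least $200M^2$. By Chebyshev's inequality, there are at least $100M^2$ of them with probability at least $49/50$.

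Given which columns are good, these columns are independent with mean $\beta\mathbf 1_S$. Their average $\bar z$ then satisfies $\mathbb E\|\bar z-\beta\mathbf 1_S\|_1\le1/10$. With probability at least $9/10$, the vector $\beta\mathbf 1_S-\bar z$ therefore lies in the convex hull of the signed unit vectors. Averaging it with $\bar z$ puts $\beta\mathbf 1_S/2$ in the convex hull of the columns. This hull also contains $0$, and $\tau\le\beta/2$. □

Below, the assets are the columns of $Z$, and we write $y=Zx\in[-1,1]^M$. Since $\sum_jx_j=1$, every affine function of $y$ is a linear function of $x$ and can serve as a scenario loss.

### 4.2. Models with Side Constraints

**Theorem 2.** *Assume Gap-ETH. There is a constant $\kappa>0$, depending only on the constants in that hypothesis, with the following property. Suppose that $w$ is nonincreasing on an interval $I\subseteq[0,1]$, and that $w'\le-\lambda/|J|^2$ on a subinterval $J\subseteq I$, where $\lambda>0$. Then*
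$$
E(w,\epsilon)\ge\kappa\,\frac{\lambda^2}{\epsilon^2}\ln\frac{2|I|}{|J|}\qquad\text{for all }\epsilon\le\kappa\lambda .
$$

**Proof.** Replacing $L$ by $-L$ and $w(u)$ by $-w(1-u)$ preserves the problem and the hypotheses. We may therefore assume that at least half of $I$ lies to the left of the midpoint of $J$.

Choose $r\ge1$ with $|I|/|J|<3^r\le3|I|/|J|$. Then $r\ge\frac12\ln(2|I|/|J|)$. Choose a rational $\tau$ between $700\epsilon/(\gamma^2\lambda)$ and twice this number. For small $\kappa$, we have $\tau\le1/4$.

Given a large formula, construct its graph and the matrix $Z$. Let $\Omega$ consist of the $x\in\Delta_n$ such that
$$
y\ge0,\qquad \sum_{v\in\Gamma}y_v=\tau\ \text{ for every group }\Gamma,\qquad y_v+y_{v'}\le\tau\ \text{ for }vv'\in\mathcal E.
$$
For every $x\in\Omega$, the set $U(x)=\{v:y_v>\tau/2\}$ is independent.

Put $N=\lceil12m/|J|\rceil$, so that
$$
|J|/13\le m/N\le|J|/12,\qquad M/N\le|I|/4.
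$$
Let $u_0$ be the first multiple of $1/N$ at or after the midpoint of $J$. Then
$$
I_-=\big(u_0-(M-m)/N,\ u_0\big)\subseteq I,\qquad I_+=\big(u_0,\ u_0+m/N\big)\subseteq J.
$$
Create one scenario with loss $y_v$ for each vertex. Add $u_0N-(M-m)$ scenarios with constant loss $-1$, and give the remaining scenarios constant loss $1$. For every feasible portfolio, the vertex scenarios occupy the quantile levels $I_-\cup I_+$, take values in $[0,\tau]$, and sum to $m\tau$.

Suppose that the formula is satisfiable and that Lemma 2 succeeds for an independent set $S$ of size $m$. The resulting portfolio $x^S$ is feasible. Its quantile function is $0$ on $I_-$ and $\tau$ on $I_+$. Because $\int Q_x$ is constant on $\Omega$,
$$
\varrho(x)-\varrho(x^S)=\int_{I_-}\big(w-w(u_0)\big)Q_x+\int_{I_+}\big(w(u_0)-w\big)(\tau-Q_x).
$$
Both integrands are nonnegative. If $|U(x)|\le(1-\gamma)m$, then $Q_x\le\tau/2$ on $(u_0,u_0+\gamma m/N)$, and hence
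$$
\varrho(x)-\varrho(x^S)\ge\frac\tau2\cdot\frac{\lambda}{2|J|^2}\Big(\frac{\gamma m}N\Big)^2\ge\frac{\tau\lambda\gamma^2}{676}>\epsilon .
$$
Every $\epsilon$-optimal portfolio therefore has $|U(x)|>(1-\gamma)m$.

This gives a test for the formula. Reject if $\Omega$ is empty. Otherwise, $\epsilon$-solve (P) and accept if the output $x$ is feasible and $|U(x)|>(1-\gamma)m$. The test never accepts a negative instance. It accepts a satisfiable formula with probability at least $\frac45\cdot\frac23>\frac12$, so two repetitions suffice.

For fixed $w$ and $\epsilon$, the instance has size $\mathcal S\le\mathrm{poly}(m)\,e^{16\tau^2m}$. If (P) is $\epsilon$-solvable with exponent $e\ge1$, the test takes time $O(\exp(Ce\tau^2k/r))$ for an absolute constant $C$. Gap-ETH forces
$$
e\ge\frac{\sigma r}{C\tau^2}.
\tag{5}
$$
Substituting the values of $r$ and $\tau$ proves the theorem. □

For a continuously differentiable $w$, this gives a dichotomy. Either $w$ is nondecreasing and (P) is a linear program, or, under Gap-ETH, $E(w,\epsilon)$ has order $\epsilon^{-2}$ as $\epsilon\to0$.

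### 4.3. Models Without Side Constraints

For kernel VaR with a small bandwidth, and for historical VaR, the scenarios can enforce the constraints themselves. Fix $\theta>0$ with $\int_\theta^\infty K\le1/32$.

**Lemma 3.** *Let $\tau=21\epsilon\le1/4$, and let $1\le g\le m$ be an integer. Put $N_0=6(M+|\mathcal E|)$ and $N=\lceil N_0/\eta\rceil$. From the graph and $Z$, one can construct in polynomial time an instance with $N$ scenarios and $\Omega=\Delta_n$ that has the following property.*

*Suppose that $Zx^S=\tau\mathbf 1_S$ for some $x^S\in\Delta_n$ and some independent set $S$ of size $m$. Then every $\epsilon$-optimal portfolio yields, in polynomial time, an independent set of size greater than $m-g$. This holds for historical VaR, and for kernel VaR whenever $\theta h\le g/N$.*

**Proof.** Take the losses
$$
(\tau-y_v)/4\quad\text{for each vertex }v,\qquad (y_v+y_{v'}-\tau)/4\quad\text{for each }vv'\in\mathcal E.
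$$
For each such loss $\ell$, also take its *partner* $-\ell-\tau/4$. Use three copies of each, which gives $N_0$ scenarios. Add
$$
N_1=\lfloor\eta N\rfloor-g-3(M-m)\ge0
$$
scenarios with constant loss $1$, and give the remaining scenarios loss $0$. All losses lie in $[-1,1]$. The partners make $\int Q_x$ independent of $x$. At most $0.1N$ losses are negative and at most $0.2N$ are positive, so $Q_x(1/4)=0$ for every $x$.

At $x^S$, exactly $N_1+3(M-m)\le\eta N-g$ losses are positive. Thus
$$
Q_{x^S}=0\ \text{ on }[1/4,\ \alpha+g/N],\qquad |Q_{x^S}|\le\tau/2\ \text{ on }(0,\ 1-N_1/N].
\tag{6}
$$

Given any $x$, start from $\{v:y_v>2\tau/3\}$ and delete one endpoint of each edge inside this set. The result $U(x)$ is independent. Every vertex outside the starting set, and every edge inside it, has loss at least $\tau/12$. Hence at least $N_1+3(M-|U(x)|)$ losses are at least $\tau/12$. If $|U(x)|\le m-g$, this number exceeds $\eta N+g$, and
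$$
Q_x\ge\tau/12\quad\text{on }[\alpha-g/N,\ 1].
\tag{7}
$$
Since $\tau/12>\epsilon$, this proves the claim for historical VaR.

For kernel VaR, let $w=w^k$ and $w_*=w(1/4)$. We have $w\le w_*$ on $[0,1/4]$ and $w\ge w_*$ on $[1/4,1]$. Since $\alpha-\theta h\ge0.8$, the choice of $\theta$ gives $0.55\,w_*\le1/32$, so $w_*\le1/16$. Up to a constant independent of $x$, the risk equals
$$
\int_0^{1-N_1/N}(w-w_*)Q_x ,
$$
and the integrand is nonnegative.

By (6), this integral is at most $\frac\tau2(\frac1{64}+\frac1{32})=\frac{3\tau}{128}$ at $x^S$. If (7) holds, the interval $[\alpha-\theta h,\alpha+\theta h]$ alone contributes at least $\frac\tau{12}(1-\frac1{16}-\frac1{16})=\frac{7\tau}{96}$. The difference is $19\tau/384>\epsilon$. □

**Theorem 3.** *Let $K$ be any kernel, let $\epsilon\le1/84$, and restrict (P) to $\Omega=\Delta_n$.*

*(i) Under Gap-ETH, there is a $\kappa>0$, independent of $\alpha$, $h$, and $\epsilon$, such that the exponent of kernel VaR is at least $\kappa\epsilon^{-2}\ln(\eta/h)$ whenever $h\le\kappa\eta$.*

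*(ii) Consider historical VaR, or kernel VaR with any bandwidth rule satisfying $h=O(N^{-\xi})$ for a fixed $\xi>0$. Under ETH, there is a $\kappa>0$, independent of $\epsilon$, such that (P) cannot be $\epsilon$-solved in time $O(\mathcal S^{\kappa\epsilon^{-2}\ln\mathcal S})$.*

**Proof.** (i) Apply Lemmas 2 and 3 with $g=\lceil\gamma m\rceil$. A group shares variables with at most $3rd\le qd$ groups, including itself. Hence $|\mathcal E|\le dmq^3$ and $N\le24dmq^3/\eta$. The condition $\theta h\le g/N$ holds if
$$
27^r\le\frac{\gamma\eta}{24d\theta h}.
$$
When $\eta/h$ is large enough, the largest such $r$ is at least $\frac14\ln(\eta/h)$. Lemma 3 then yields an independent set of size greater than $(1-\gamma)m$. The test and the size estimate in the proof of Theorem 2 apply again and give (5), now with $\tau=21\epsilon$.

(ii) Take $g=1$ and $r=\lceil\tau\sqrt k\rceil$. For large $k$, we have $1/\tau\le m\le\sqrt k/\tau+1$. Both $\ln M$ and $\tau^2m$ are then $O(\tau\sqrt k)$.

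Let $N$ be the number of scenarios in Lemma 3. Repeat every scenario the same number of times, polynomial in $N$, so that the prescribed bandwidth satisfies $\theta h\le1/N$. This leaves every $Q_x$ unchanged. The instance has $\ln\mathcal S\le C'\tau\sqrt k$ for large $k$, where $C'$ depends only on $\xi$.

By Lemmas 2 and 3, $\epsilon$-solving this instance finds an independent set of size $m$ with probability above $1/2$ whenever the formula is satisfiable. The construction takes time $e^{O(\sqrt k)}$, and the proposed algorithm takes time $O(\exp(441\kappa C'^2k))$. This contradicts ETH for small $\kappa$. □

Both parts are tight up to the constant in the exponent. Part (i) matches Corollary 1(ii) with $w^0=0$ and $A_0=1$. Part (ii) matches Theorem 1, because these estimators have $A\le1$ and $B\le N$. It covers the rule $h\propto N^{-1/5}$ used by Cui et al. (2018). Under that rule, smoothing can improve the worst-case exponent of historical VaR by at most a constant factor.

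## 5. Effect of Bandwidths

We now compare the two estimators. The notation $f\asymp g$ means that $f/g$ lies between two positive constants that depend only on the constants in Gap-ETH.

**Theorem 4.** *Assume Gap-ETH and let $K$ be the Gaussian kernel. There is an $\epsilon_0>0$ such that the following statements hold for model (P), for all $0.9\le\alpha<1$ and $\epsilon\le\epsilon_0$.*

*(i) For kernel VaR,*
$$
E(w^k,\epsilon)\asymp
\begin{cases}
\epsilon^{-2}\ln\big(1+\frac{1-\alpha}h\big),&h\le1-\alpha,\\[4pt]
1+\epsilon^{-2}\big(\frac{1-\alpha}h\big)^6,&h>1-\alpha.
\end{cases}
$$

*(ii) For quadratic VaR with $h\le1-\alpha$,*
$$
E(w^q,\epsilon)\asymp\epsilon^{-2}\ln(1/h).
$$

*The upper bounds hold without Gap-ETH.*

**Proof.** (i) Put $b=\eta/h$. If $b\ge1$, the upper bound is Corollary 1(ii) with $w^0=0$ and $A_0=1$.

If $b<1$, take $w^0=\min(w^k,w^k(1))$, which is nondecreasing. The remainder $w^1$ is nonnegative, nondecreasing up to $\alpha$, and supported on $[\alpha-\eta,1]$. Also,
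$$
\|w^1\|_\infty=\frac{\varphi(0)-\varphi(b)}h\le\frac{b^2}{5h}.
$$
Corollary 1(ii) with $A_0=2b^3/5$ gives the upper bound.

For the lower bound, put $\ell=\min(h,\eta)$, $I=[\alpha,1]$, and $J=[\alpha+\ell/2,\alpha+\ell]$. The weight decreases on $I$, and its derivative on $J$ is
$$
-h^{-2}t\varphi(t)\le-\frac{\ell\varphi(1)}{2h^3}.
$$
Theorem 2 applies with $\lambda=\varphi(1)(\ell/h)^3/8$ and $|I|/|J|=2\eta/\ell$. It gives the required bound whenever $\epsilon\le\kappa\lambda$. For $b\ge1$, this condition follows from $\epsilon\le\epsilon_0$. If $b<1$ and $\epsilon>\kappa\lambda$, then $\epsilon^{-2}b^6$ is bounded, and $E\ge1$ suffices.

(ii) The moments in (2) are taken over $[-a,b]$, where $a=\alpha/h\ge9b\ge9$. We have
$$
\mu_1=\varphi(a)-\varphi(b),\qquad \mu_3=(a^2+2)\varphi(a)-(b^2+2)\varphi(b).
$$
Together with $\int_{-9}^1t^2\varphi(t)\,dt>0.58$, these formulas give
$$
-0.25\le\mu_1\le0,\quad 0.58\le\mu_2\le1,\quad -0.73\le\mu_3\le0,\quad 0\le\mu_4\le3.
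$$
Consequently,
$$
0\le d_0\le3,\qquad |d_1|\le0.75,\qquad -1\le d_2\le-0.15,
$$
where $d_0\ge0$ is the Cauchy–Schwarz inequality. The Gram determinant $v$ lies between its positive value for the interval $[-1,1]$ and its value $2$ for the whole line.

The coefficients of $P$ are therefore bounded by an absolute constant. So are $\|w^q\|_1$ and $h\|w^q\|_\infty$, while $\|w^q\|_1\ge\int w^q=1$. Corollary 1(i) gives the upper bound.

For the lower bound, write $P(t)=(|d_2|/v)(\beta_0+\beta_1t-t^2)$, where $0\le\beta_0\le20$ and $|\beta_1|\le5$. Then
$$
(w^q)'(u)=\frac{|d_2|}{vh^2}\big(t^3-\beta_1t^2-(\beta_0+2)t+\beta_1\big)\varphi(t).
$$
For $t=-s\le-8$, the cubic is at most $-s^3+5s^2+22s+5\le-11$. Hence $w^q$ decreases on the whole interval $I=[0,\alpha-8h]$. On $J=[\alpha-9h,\alpha-8h]\subseteq I$, its derivative is at most $-0.8\,\varphi(9)/h^2$.

Apply Theorem 2 with $\lambda=0.8\,\varphi(9)$. Since $h\le0.1$ and $|I|\ge0.1$,
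$$
\ln\frac{2|I|}{|J|}\ge\ln\frac{0.2}h\ge0.3\ln\frac1h ,
$$
which proves the lower bound. □

The separation has a simple explanation. To lower kernel VaR, one essentially has to reduce losses that are already in the tail, so only a fraction of about $1-\alpha$ of the scenarios needs to be searched. Quadratic VaR also rewards raising a loss into the ranks that carry negative weight, and such a loss can come from anywhere in the sample.

For example, with $h=(1-\alpha)/2$, the exponent of kernel VaR has order $\epsilon^{-2}$ uniformly in $\alpha\ge0.9$. The exponent of quadratic VaR has order $\epsilon^{-2}\ln(1/(1-\alpha))$.

## 6. Conclusion

For long-only portfolios with bounded returns and the Gaussian kernel, we have determined the best exponent of an additive approximation scheme up to constant factors, under Gap-ETH and in the parameter ranges of Theorem 4. For kernel VaR, the relevant quantity is the bandwidth relative to the tail probability. For quadratic VaR, it is the bandwidth itself.

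These are worst-case results with large constants, and we do not propose Algorithm 1 as a practical replacement for local methods. The lower bound for quadratic VaR uses side constraints, as does the lower bound for kernel VaR outside the range of Theorem 3. Whether the separation persists when $\Omega$ is the whole simplex remains open.
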